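# WHICH TOURNAMENT MARKETS CAN BE PRICED?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A combinatorial prediction market for a single-elimination tournament with $n$ teams must keep its prices consistent across $2^{n-1}$ outcomes. Chen, Goel and Pennock proved that this is #P-hard in general, and found one betting language for which it is easy. We determine the complexity of every language that adds finitely many types of bet to "team $i$ wins game $u$", provided each type names a fixed number of teams and games and is expressible, in terms of winners and losers, in monadic second-order logic. Each such language has a computable exponent $\kappa\in\{1,2,\dots,\infty\}$. When $\kappa$ is finite, the logarithmic market scoring rule can be run exactly in time $2^{O(\log^\kappa n)}$. Under the exponential time hypothesis, no arbitrage-free cost-function market maker with bounded loss achieves a smaller exponent. When $\kappa=\infty$, every such market maker is NP-hard to run. All exponents occur. For example, "$i$ beats $j$ and later loses to $l$" can be priced in polynomial time, while "$i$ beats both $j$ and $l$" has complexity $n^{\Theta(\log n)}$.

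*Key words and phrases.* Betting languages, combinatorial markets, complexity classification, tournaments, treewidth.

## 1. Introduction

A prediction market learns only what its traders are allowed to say, so its designer would like to offer many kinds of bets. But bets on the same tournament are logically related, and each new kind adds constraints that the prices must satisfy. At some point consistent prices can no longer be computed.

Chen, Goel and Pennock [4] gave an example on each side of this boundary. They showed that Hanson's logarithmic market scoring rule (LMSR) [11] is #P-hard to run for bets on monotone 2-CNF formulas. They also showed that bets on game winners and on single matchups preserve a small Bayesian network, and so can be priced in polynomial time. This leaves the designer with three questions. Which other bets can be added? Could a method other than Bayesian networks support more of them? Could a market maker other than LMSR?

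In this paper we answer these questions for the *definable* languages. Such a language contains the bets "team $i$ wins game $u$" and finitely many other types of bet. Each type names a fixed number of teams and games, and is described by a monadic second-order formula about winners and losers. We attach to each language a computable exponent $\kappa$, and prove that it determines the cost of pricing (Theorem 3.3). The table gives examples. Its quasi-polynomial lower bounds assume the exponential time hypothesis (ETH).

| Added type of bet | $\kappa$ | Cost of pricing |
|---|---|---|
| $i$ beats $j$ and later loses to $l$ | $1$ | polynomial |
| $i$ wins game $u$, and $j$ is the champion's second-round opponent | $1$ | polynomial |
| $i$ beats both $j$ and $l$ | $2$ | $n^{\Theta(\log n)}$ |
| $i$ and $j$ are both within $t$ defeats of the champion | $t+1$ | $n^{\Theta(\log^t n)}$ |
| $i$ wins game $u$ and $j$ wins game $u'$ | $\infty$ | NP-hard |

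The upper bounds are attained by LMSR on a Bayesian network. The lower bounds hold for every arbitrage-free cost-function market maker with bounded loss. Under ETH, then, the answer to the second and third questions is no. Matching bounds on the size of linear programs for consistent prices hold with no complexity assumption. Finally, any finite collection of types of exponent 1 is tractable, so a designer can test proposed bets one at a time.

To prove these results we index games by their *roles*, such as "the semifinal won by the runner-up", instead of their positions in the bracket. In these coordinates the market distribution factors over a graph that depends only on the language. If this graph has treewidth $w-1$, prices can be computed in time $2^{O(w)}$. Most of the work goes into the converse, which encodes an arbitrary Max-Cut instance on $\Omega(w)-O(\log n)$ vertices in the market. The difficulty is that a trader names teams, and cannot choose the roles they will play. We construct portfolios whose payoffs cancel whenever the named teams end up in unintended roles.

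The classification concerns worst-case market states. It does not cover bets that refer to seeds or name unboundedly many teams.

**Related Work.** Earlier complexity results mostly treat one language at a time. In particular, the hardness of LMSR for conjunctions of two events, as in the last row of the table, is due to Chen et al. [3]. The closest work to ours is that of Pennock and Xia [18], who characterize the bets that preserve a given decomposable Bayesian network. Their test does not say whether a bet that fails it can be priced in another way. The second row of the table is a tractable bet that fails it for the network of [4]. Hossain, Wang and Yu [12] relate LMSR on general set systems to range searching. They measure time against the number of outcomes, which here is exponential. Other work handles expressive languages by sampling [23], constraint generation [7], integer programming [15] or shared low-order parameters [17]. We use the cost-function framework of Abernethy, Chen and Vaughan [1], including its link between market making and optimization.

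Treewidth is known to limit inference when the potentials on a graph may be chosen freely [2; 16]. Those lower bounds lose a polynomial or logarithmic factor in the exponent, which would leave the boundary of polynomial time undetermined here. Our potentials also cannot be chosen freely. Classifications in a similar spirit, with the symmetric group in place of the symmetries of a bracket, appear in [5; 6]. Our comparison of treewidth with complete bipartite subgraphs follows an idea of Gurski and Wanke [10].

Section 2 gives the definitions, and Section 3 proves the classification. Appendix A gives a coarser lower bound for a wider class, which includes "$i$ wins more games than $j$". Appendix B contains two deferred proofs.

## 2. Preliminaries

**2.1. Prediction Markets.** A *bet* is a function from the outcome space $\Omega$ to $\{0,1\}$. A *portfolio* $q$ holds a real, possibly negative, number of shares of each available bet, and has payoff $f_q:\Omega\to\mathbb R$. A cost-function market maker charges $C(q')-C(q)$ to move the outstanding portfolio from $q$ to $q'$. We call it *admissible* if, for some $M=2^{n^{O(1)}}$ and all $q,q'$,

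$$C(q')-C(q)\ge \min f_{q'-q}\qquad\text{and}\qquad \max f_q-\bigl(C(q)-C(0)\bigr)\le M .$$

The first condition excludes arbitrage and the second bounds the loss. Together they give

$$\max f_q-M\;\le\; C(q)-C(0)\;\le\;\max f_q. \tag{2.1}$$

LMSR, with liquidity normalized to 1, is the admissible market maker $C(q)=\log\sum_\omega e^{f_q(\omega)}$. It prices each bet at its expectation under $P_q(\omega)\propto e^{f_q(\omega)}$. In *exact pricing*, the exponentials of the share counts are given as rationals, and the outputs are the prices and $e^{C(q)}$. Running times suppress a factor polynomial in the bit length of these numbers. Conditional bets are built from unconditional ones as in [4, Section 2.1.2], and need no separate treatment.

The *price polytope* consists of the vectors of expected payoffs of the bets, over all distributions on $\Omega$. Its *extension complexity* is the least number of inequalities in a linear program that projects onto it.

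We use three facts about Max-Cut on $p$ vertices, with parallel edges allowed. It is NP-hard, and under ETH it has no $2^{o(p)}$ algorithm even with $O(p)$ edges, by sparsification [13] and the usual linear-size reductions. Counting maximum cuts is #P-hard [14]. The cut polytope of the complete graph has extension complexity $2^{\Omega(p)}$ [8].

**2.2. Bayesian Networks and Treewidth.** Let $\Gamma$ be a graph with at most $n$ vertices and treewidth $w-1$. A tree decomposition of width $O(w)$ can be found in time $2^{O(w)}n^{O(1)}$ [19]. It yields one Bayesian network structure, with $O(w)$ parents per node, that represents every positive distribution on binary variables that factors over the cliques of $\Gamma$. The junction tree algorithm computes the network's tables, the normalizing constant and the clique marginals within the same time bound. The achievable clique marginals form a projection of a linear program of size $2^{O(w)}n^{O(1)}$. See [22] for these facts.

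A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge. The graph $\Gamma$ has a bramble that cannot be hit by fewer than $w$ vertices [20]. If $\Gamma$ contains $K_{a,a}$, then $w>a$.

**2.3. Betting Languages.** Let $n=2^d$. The *nodes* of the bracket are the binary words of length at most $d$. Words of length $d$ are *teams*, shorter words are *games*, and the empty word is the final. A node lies *below* its prefixes, which are its *ancestors*. Both terms include the node itself unless we say "strictly" or "proper". An outcome $\omega$ assigns a bit to each game, and $\omega_u=\epsilon$ means that the winner of $u$ came from the child $u\epsilon$.

The *role* of a node is defined by letting $\rho_\omega$ fix the final and setting

$$\rho_\omega(u\epsilon)=\rho_\omega(u)\,(\epsilon\oplus\omega_u).$$

A role records the path down from the final, with 0 for a step to the winner's side and 1 for a step to the loser's side. The champion has role $0^d$ and the runner-up has role $10^{d-1}$. The map $\rho_\omega$ is an automorphism of the tree, and we apply automorphisms to tuples coordinatewise.

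A *type* of arity $k$ is a $\{0,1\}$-valued function $F$ on $k$-tuples of nodes, given for each $d$ and computable in time $n^{O(1)}$. For each tuple $u$ it supplies the bet $\omega\mapsto F(\rho_\omega u)$. Every rule about $k$ named teams and games that is invariant under the symmetries of the bracket has this form. A *language* is a finite set of types that includes the *basic* bets "team $i$ wins game $u$". By adding dummy coordinates, we give all its types the same arity $k$. Implied constants may depend on the language.

A language is *definable* if each type is given by a monadic second-order (MSO) formula, independent of $d$, in the relations "$y$ is the winning child of $x$" and "$y$ is the losing child of $x$". Such formulas may quantify over nodes and sets of nodes.

Fix a node $v$, a type $F$ and a set $J$ of coordinates. The *cut matrix* has entries $F(a,b)$, where $a$ assigns nodes below $v$ to the coordinates in $J$, and $b$ assigns other nodes to the remaining coordinates. A language is *finite-state* if its cut matrices have a bounded number of distinct rows. Definable languages are finite-state, because an MSO formula can be evaluated by a deterministic bottom-up tree automaton [21], and the automaton's state at $v$ determines the row.

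## 3. Classifying Betting Languages for Tournaments

Section 3.1 defines the width $w$ of a language. Section 3.2 proves the lower bound in terms of $w$, and Section 3.3 gives the matching algorithm. Section 3.4 determines how $w$ can grow and states the classification. Section 3.5 works out the examples.

**3.1. The Role Graph.** For a game $\alpha$, the *flip* $\sigma_\alpha$ exchanges $\alpha0x$ with $\alpha1x$ for every word $x$, and fixes all other nodes. An *antichain* is a set of games none of which lies below another. Flips in an antichain $A$ commute, and we write $\sigma_A$ for their product. The *closure* $\operatorname{cl}(A)$ is the set of ancestors of members of $A$. The following facts come directly from the definition of $\rho$.

- **(R1)** Each automorphism is $\rho_\zeta$ for a unique $\zeta$. It is the product of the flips $\sigma_\gamma$ with $\zeta_\gamma=1$, applied deepest first. We have $\rho_\zeta(u)=\rho_\eta(u)$ exactly when $\zeta$ and $\eta$ agree on the proper ancestors of $u$.
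- **(R2)** Let $z_\alpha$ be the result, under $\omega$, of the game whose role is $\alpha$. Then $\rho_z=\rho_\omega^{-1}$. In particular $\omega\mapsto z$ is a bijection.
- **(R3)** Reversing the bits of $\zeta$ on an antichain $A$ replaces $\rho_\zeta$ by $\sigma_{\rho_\zeta(A)}\rho_\zeta$.

Extend types and automorphisms linearly to formal sums of tuples, and put

$$\partial_A=\prod_{\alpha\in A}(1-\sigma_\alpha).$$

An antichain $A$ is *active* if $F(\partial_A r)\ne0$ for some type $F$ and tuple $r$. Subsets of active antichains are active. Also $|A|\le k$, since each member of $A$ must have a coordinate of $r$ strictly below it. An active antichain is *maximal* if no active antichain has a closure strictly containing its own.

The *role graph* $\Gamma$ has the games as vertices. Two games are adjacent if both lie in the closure of one active antichain. The *width* $w=w(d)$ of the language is the treewidth of $\Gamma$ plus one. The basic bets make every singleton active, so $w\ge d$. Exhaustive search finds all active antichains in time $n^{O(k)}$.

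The first lemma describes what an automorphism does to a difference $\partial_A r$.

**Lemma 3.1.** *Let $A$ be an antichain and $h=\rho_\zeta$ an automorphism.*

1. *If $F(h\partial_A r)\ne0$, then $h(A)$ lies in the closure of an active antichain.*
2. *If $A$ is maximal and $h$ fixes $A$ pointwise, then $F(h\partial_A r)=(-1)^{\sum_{\alpha\in A}\zeta_\alpha}F(\partial_A r)$.*

*Proof.* Write $h\partial_A=\prod_{\alpha\in A}(1-\tau_\alpha)\,h$, where $\tau_\alpha=h\sigma_\alpha h^{-1}$. Since $\tau_\alpha$ moves only nodes strictly below $h(\alpha)$, it is a product $s_1\cdots s_m$ of flips at games below $h(\alpha)$. Now

$$1-s_1\cdots s_m=\sum_{i}(1-s_i)\,s_{i+1}\cdots s_m ,$$

and flips in disjoint subtrees commute. Hence $h\partial_A$ is a sum of terms $\partial_{A'}g$, where $g$ is an automorphism and $\operatorname{cl}(A')\supseteq h(\operatorname{cl}(A))$. This proves (1).

For (2), let $V$ be the span of all $\partial_{A'}r'$ with $\operatorname{cl}(A')\supsetneq\operatorname{cl}(A)$. By maximality, $F$ vanishes on $V$. By the expansion above, $V$ is invariant under every automorphism that fixes $A$ pointwise. By (R1), $h$ is a product of flips $\sigma_\gamma$ in which $\gamma$ is never a proper ancestor of a member of $A$. There are three cases.

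- If $\gamma\in A$, then $\sigma_\gamma\partial_A r=-\partial_A r$.
- If $\gamma$ is incomparable with all of $A$, then $(1-\sigma_\gamma)\partial_A r=\partial_{A\cup\{\gamma\}}r\in V$.
- If $\gamma$ is strictly below $\alpha\in A$, then $(1-\sigma_\gamma)\partial_A r=\partial_{(A\setminus\{\alpha\})\cup\{\gamma\}}(1-\sigma_\alpha)r\in V$.

So, modulo $V$, each flip in $A$ changes the sign of $\partial_A r$, and the other flips have no effect. □

For a node $v$, let $I_v$ be the set of games below $v$, and $O_v$ the set of games incomparable with $v$. A *separator at $v$* is a set of games that contains the proper ancestors of $v$ and an end of each edge between $I_v$ and $O_v$. Let $\operatorname{sep}(v)$ be the least size of one.

**Lemma 3.2.** $w\le3\max_v\operatorname{sep}(v)$.

*Proof.* Choose minimum separators $S_v$. If the inequality fails, some bramble is not hit by any union of three of them. A member of the bramble that avoids $S_v$ lies within $I_v$ or within $O_v$, and all such members lie on the same side. Call $v$ *inward* if this side is $I_v$. The final is inward and no team is, so some inward game $v$ has no inward child. A member avoiding $S_v\cup S_{v0}\cup S_{v1}$ then lies in $I_v\cap O_{v0}\cap O_{v1}$, which is empty. □

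**3.2. Computational Complexity.** A *face* $\Omega^*$ consists of the outcomes in which a given set of *pinned* games all have result 0. A language *hosts $p$ spins* if there are a face and functions $x_1,\dots,x_p,y_1,\dots,y_p:\Omega^*\to\{\pm1\}$ such that:

- the $2p$ functions are independent and uniform under the uniform distribution on $\Omega^*$;
- each product $x_iy_j$ agrees on $\Omega^*$ with the payoff of a portfolio.

We also require that the pinned games and the portfolios be computable in time $n^{O(1)}$, and that the share counts be rationals of magnitude $n^{O(1)}$ with bounded denominators.

Our aim is to host about $w$ spins. It is easy to use an antichain of games as variables (Appendix A), but this can lose a factor of $d$, which is the whole gap between $\kappa=1$ and $\kappa=2$. The next lemma lets us use long paths as well.

Let $\Lambda$ be a nonempty set of games closed under ancestors. Let $X\subseteq\Lambda$, where each member of $X$ has at most one child in $\Lambda$. Call an automorphism $h$ *tame* if, for all $\alpha\in\Lambda$,

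- **(T1)** $h(\alpha)\in\Lambda$ implies $h(\alpha)=\alpha$;
- **(T2)** $h(\alpha)=\alpha$ whenever $\alpha$ has no proper ancestor in $X$.

Call a maximal antichain $A\subseteq\Lambda$ *isolated* if every tame $h$ that maps $A$ into the closure of an active antichain fixes $A$ pointwise. For a set $S$ of games, write $\chi_S=(-1)^{\sum_{\gamma\in S}z_\gamma}$.

**Lemma 3.3.** *There is a face on which the bits $z_\alpha$, $\alpha\in X$, are independent and uniform, with the following property. If $A$ is isolated and $A\cap X\subseteq S\subseteq\operatorname{cl}(A)\cap X$, then $\chi_S$ is a portfolio payoff on this face.*

*Proof.* We label some of the games by members of $\Lambda$, starting with the final, which labels itself. Suppose $u$ has label $\alpha$.

- If $\alpha\notin X$, give $u\epsilon$ the label $\alpha\epsilon$ whenever $\alpha\epsilon\in\Lambda$.
- If $\alpha\in X$ has a child in $\Lambda$, give that label to both children of $u$.

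Leave free the games with labels in $X$, and pin all others. Induction on depth, with these same two cases, gives:

- (a) If $\omega\in\Omega^*$ and $\rho_\omega(u)\in\Lambda$, then $u$ has label $\rho_\omega(u)$.
- (b) If $\eta$ is supported on $X$ and $\alpha\in\Lambda$, then $\rho_\eta(\alpha)$ has label $\alpha$.

Reveal a uniform $\omega\in\Omega^*$ one depth at a time, starting from the final. The results above a given depth determine the roles at that depth. By (a), a game with role in $X$ is free, and a game with role in $\Lambda\setminus X$ is pinned. So $z$ is uniform on $X$ and zero on $\Lambda\setminus X$.

Choose $F$ and $r$ with $\lambda=F(\partial_Ar)\neq0$, and put $Y=\operatorname{cl}(A)\setminus A$. For each $\eta$ supported on $Y\cap X$, regard the formal sum $\rho_\eta\partial_Ar$ as a portfolio $\Pi_\eta$ of bets of type $F$. Its payoff is $F(h\partial_Ar)$, where $h=\rho_\omega\rho_\eta=\rho_z^{-1}\rho_\eta$. For $\omega\in\Omega^*$ this $h$ is tame. Indeed, (T1) follows from (a) and (b), and (T2) follows from (R1) because $z$ and $\eta$ both vanish on $\Lambda\setminus X$.

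By (R1), $h$ fixes $A$ pointwise exactly when $z$ and $\eta$ agree on $Y$. If they disagree, then $\Pi_\eta$ pays zero, by isolation and Lemma 3.1(1). If they agree, then $h$ exchanges the children of $\alpha\in A$ exactly when $z_\alpha=1$, since $\eta_\alpha=0$. In that case $\Pi_\eta$ pays $\lambda\chi_{A\cap X}$, by Lemma 3.1(2). Exactly one $\eta$ agrees with $z$ on $Y$, so

$$\frac1\lambda\sum_\eta(-1)^{\sum_{\gamma\in S\setminus A}\eta_\gamma}\;\Pi_\eta$$

pays $\chi_S$. The sum has at most $2^{kd}=n^k$ terms, and $\lambda$ is an integer with $|\lambda|\le2^k$. □

We next organize the maximal antichains that cross a cut. Fix $v$, and write $I=I_v$ and $O=O_v$.

**Lemma 3.4.** *For a finite-state language there is a constant $c\ge1$ with the following property. There are families $\mathcal P_1,\dots,\mathcal P_c$ of nonempty antichains in $I$, and $\mathcal Q_1,\dots,\mathcal Q_c$ of nonempty antichains in $O$, such that the maximal antichains meeting both $I$ and $O$ are exactly the sets $A\cup B$ with $(A,B)\in\bigcup_t\mathcal P_t\times\mathcal Q_t$. The families can be found in time $n^{O(1)}$.*

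*Proof.* We consider only antichains of size at most $k$. The *profile* of an antichain $A\subseteq I$ is the set of triples $(F,J,\varphi)$ such that $\varphi=F(\partial_Aa,\cdot)$ for some row index $a$ of the cut matrix of $F$ and $J$. Each $\varphi$ is a signed sum of at most $2^k$ rows, so there are boundedly many profiles. For $B\subseteq O$, the antichain $A\cup B$ is active exactly when $\varphi(\partial_Bb)\ne0$ for some triple in the profile and some $b$. So its activity depends on $A$ only through the profile.

An antichain whose closure contains $A\cup B$ meets $I$, and so contains no proper ancestor of $v$. It therefore has the form $A'\cup B'$ with $A'\subseteq I$, $B'\subseteq O$, $\operatorname{cl}(A')\supseteq\operatorname{cl}(A)$ and $\operatorname{cl}(B')\supseteq\operatorname{cl}(B)$. Hence the maximality of $A\cup B$ depends on $A$ only through two things: its profile, and the set of profiles of the $A'\subseteq I$ with $\operatorname{cl}(A')\supsetneq\operatorname{cl}(A)$. The family $\{B: A\cup B\text{ is maximal}\}$ thus takes boundedly many values. Group the $A$ by this family, and pad the list with empty families. □

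**Theorem 3.1.** *For every finite-state language there is $\delta>0$ such that, for all $d$, the language hosts at least $\delta(w-3d)$ spins.*

*Proof.* Assume $w>3d$. For a node $v$, take the families of Lemma 3.4 and set

$$P_t=I\cap\bigcup_{A\in\mathcal P_t}\operatorname{cl}(A),\qquad Q_t=O\cap\bigcup_{B\in\mathcal Q_t}\operatorname{cl}(B),\qquad W=\max_t\min(|P_t|,|Q_t|).$$

Every active antichain lies in the closure of a maximal one. Consequently:

$(*)$ *If nonempty sets $A\subseteq I$ and $B\subseteq O$ lie together in the closure of an active antichain, then $A\subseteq P_s$ and $B\subseteq Q_s$ for some $s$.*

So the proper ancestors of $v$, together with the smaller of $P_t$ and $Q_t$ for each $t$, form a separator of size at most $d+cW$. Choose $v$ to maximize $W$. Lemma 3.2 gives $W\ge(w-3d)/(3c)$.

A *tip* of a set of games is a member with no child in the set. Each $P_t$ and $Q_t$ is closed under ancestors within its side of the cut, and so is any union of them. In such a set, the number of tips bounds both the size of any antichain and the number of members with two children in the set.

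Consider the $2c+1$ disjoint intervals $[\theta,2c\theta)$ with $\theta=(2c)^{-i}W/(8c^2)$ and $0\le i\le2c$. One of them contains the tip count of none of the $2c$ sets $P_t,Q_t$. Fix this $\theta$. Each of the sets is then *thin*, with fewer than $\theta$ tips, or *bushy*, with at least $2c\theta$ tips. Let $N_I$ be the union of the thin $P_t$, and $N_O$ the union of the thin $Q_t$. Each has at most $c\theta\le W/(8c)$ tips.

We will choose $\Lambda$, $X$, an index $t$, and subfamilies $\mathcal P\subseteq\mathcal P_t$ and $\mathcal Q\subseteq\mathcal Q_t$ such that:

- (i) $A\cup B$ is isolated for all $A\in\mathcal P$ and $B\in\mathcal Q$;
- (ii) the closures of the members of $\mathcal P$ cover at least $c\theta$ members of $X$, and the same holds for $\mathcal Q$.

The proper ancestors of $v$ always belong to $\Lambda\setminus X$, so we specify only the rest of $\Lambda$. By (T2), a tame $h$ fixes $v$ and hence preserves $I$ and $O$. By $(*)$, it suffices for (i) to consider a tame $h$ with $h(A)\subseteq P_s$ and $h(B)\subseteq Q_s$ for some $s$, and to show that it fixes $A\cup B$ pointwise.

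*Case 1: $P_t$ and $Q_t$ are both bushy for some $t$.* Take $P_t\cup Q_t$ for the rest of $\Lambda$, and its tips for $X$. Keep both families whole. By (T2), a tame $h$ fixes all of $\Lambda$, which gives (i). Each side has at least $2c\theta$ tips, which gives (ii).

In the remaining cases, at least one of $P_s$ and $Q_s$ is thin for every $s$.

*Case 2: for some $t$, one of $P_t,Q_t$ is bushy and the other has size at least $W/(4c)$.* The argument is symmetric, so suppose $P_t$ is bushy. Then $Q_t\subseteq N_O$. Take $P_t\cup N_O$ for the rest of $\Lambda$. Let $X$ consist of the tips of $P_t$ and the members of $N_O$ with at most one child in $N_O$. Put

$$\mathcal P=\{A\in\mathcal P_t:A\not\subseteq N_I\},\qquad\mathcal Q=\mathcal Q_t .$$

For (i), $h$ fixes $A$ by (T2), so $A\subseteq P_s$. Since $A\not\subseteq N_I$, the set $P_s$ is bushy. Hence $Q_s$ is thin, so $h(B)\subseteq\Lambda$, and $h$ fixes $B$ by (T1).

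For (ii), at most $c\theta$ tips of $P_t$ lie in $N_I$. At least $c\theta$ tips remain, and each belongs to a member of $\mathcal P$. On the other side, $|Q_t\cap X|\ge W/(4c)-c\theta\ge c\theta$.

*Case 3: neither of the above.* Let $t$ attain the maximum defining $W$. Both $P_t$ and $Q_t$ are thin, since otherwise Case 2 would apply. Let $Z$ be the union of the $P_s$ for which $Q_s$ is bushy and the $Q_s$ for which $P_s$ is bushy. There are at most $c$ such sets, each of size less than $W/(4c)$, so $|Z|\le W/4$. Take $N_I\cup N_O$ for the rest of $\Lambda$, and let $X$ be its members with at most one child in $\Lambda$. Put

$$\mathcal P=\{A\in\mathcal P_t:A\not\subseteq Z\},\qquad\mathcal Q=\{B\in\mathcal Q_t:B\not\subseteq Z\}.$$

For (i), suppose by symmetry that $P_s$ is thin. Then $h$ fixes $A$ by (T1), so $A\subseteq P_s$. Since $A\not\subseteq Z$, the set $Q_s$ is also thin, and $h$ fixes $B$ by (T1).

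For (ii), recall that $Z$ is closed under ancestors within each side. So every member of $P_t\setminus Z$ lies in the closure of a member of $\mathcal P$. At least $W-W/4-c\theta\ge c\theta$ of these games belong to $X$. The same argument applies to $\mathcal Q$.

We now choose the spins. For each $\gamma\in X$ covered by $\mathcal P$, pick $A\in\mathcal P$ with $\gamma\in\operatorname{cl}(A)$, and form the set $(A\cap X)\cup\{\gamma\}$. View these sets as vectors over $\mathbb F_2$. Each has weight at most $k+1$, and together they cover at least $c\theta$ coordinates. A basis chosen from among them covers the same coordinates. It therefore contains independent sets $S_1,\dots,S_p$, where $p=\lceil c\theta/(k+1)\rceil$. Obtain $S'_1,\dots,S'_p$ from $\mathcal Q$ in the same way.

Set $x_i=\chi_{S_i}$ and $y_j=\chi_{S'_j}$ on the face of Lemma 3.3. The $S_i$ lie in $I$ and the $S_j'$ lie in $O$, so all $2p$ vectors are linearly independent. The spins are therefore independent and uniform. By (i) and Lemma 3.3, $x_iy_j=\chi_{S_i\cup S'_j}$ is a portfolio payoff. Finally, $p=\Omega(W)$, and every step takes time $n^{O(1)}$. □

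Hosting spins makes pricing hard, by standard reductions that are given in Appendix B.

**Lemma 3.5.** *Suppose a language hosts $p$ spins. Then Max-Cut with $p$ vertices and $n^{O(1)}$ edges reduces in time $n^{O(1)}$ to each of the following tasks:*

1. *computing the cost of a trade to within $1$, for any one admissible market maker;*
2. *computing the LMSR prices of basic bets to within $1/3$.*

*Counting maximum cuts reduces in the same way to exact LMSR pricing. The price polytope has extension complexity $2^{\Omega(p)}$.*

**3.3. A Matching Algorithm.** The upper bound does not need the finite-state assumption.

**Theorem 3.2.** *For every language, exact LMSR pricing takes time $2^{O(w)}$. All the distributions $P_q$ are represented by one Bayesian network structure on the variables $z_\alpha$, with $O(w)$ parents per node. The price polytope has extension complexity $2^{O(w)}$.*

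*Proof.* By (R2), a bet pays $F(\rho_z^{-1}u)$. Expand this as a multilinear polynomial in $z$. Suppose the monomial $\prod_{\gamma\in S}z_\gamma$ occurs, and let $A$ be the set of members of $S$ that have no proper descendant in $S$. Then the mixed difference of the payoff in the variables of $A$ is nonzero at some $z$. By (R3), this difference is

$$F\bigl(\rho_z^{-1}\,\partial_{\rho_z(A)}\,u\bigr).$$

Lemma 3.1(1) shows that $A$, and hence $S$, lies in the closure of an active antichain. Thus $S$ is a clique of $\Gamma$.

Each such closure has at most $kd$ members, so there are $n^{O(k)}$ candidate monomials. Möbius inversion computes each coefficient from at most $2^{kd}=n^k$ values of the payoff, and shows that it is an integer of magnitude at most $n^k$. We can therefore write $e^{f_q}$ as a product of clique potentials in polynomial time. Under any distribution, the expected payoff of a bet is a fixed linear combination of clique marginals. The claims now follow from Section 2.2, since $n\le2^w$. □

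For the basic bets alone, $\Gamma$ joins each game only to its ancestors and descendants. The network can then be taken to generate results from the final downward, which is the reversed orientation found in [4].

**Corollary 3.1.** *The price polytope of a finite-state language has extension complexity $2^{\Theta(w)}$.*

*Proof.* Theorem 3.2 gives the upper bound. For $w\ge6d$, the lower bound follows from Theorem 3.1 and Lemma 3.5. For $w<6d$, the polytope projects onto the simplex of championship probabilities, which needs $n=2^{\Omega(w)}$ inequalities. □

**3.4. The Classification.** It remains to determine how the width can grow. The next lemma is proved in Appendix B by a pumping argument. Residue classes appear because a formula can test, for instance, whether the number of rounds is even.

**Lemma 3.6.** *From a definable language one can compute an integer $e\ge1$ and, for each residue class modulo $e$, a value $\kappa\in\{1,2,\dots,\infty\}$ with the following property. As $d\to\infty$ within the class, $w(d)=\Theta(d^\kappa)$ if $\kappa$ is finite, and $w(d)=2^{\Omega(d)}$ otherwise. Moreover, if two definable languages have widths $w_1$ and $w_2$, their union has width $\Theta(w_1+w_2)$.*

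The *exponent* of the language is the largest of these values $\kappa$.

**Theorem 3.3.** *The exponent $\kappa$ of a definable language is computable from its formulas, and it determines the complexity of pricing as follows.*

1. *If $\kappa=1$, exact LMSR pricing takes polynomial time, by means of a Bayesian network of polynomial size.*
2. *If $2\le\kappa<\infty$, exact LMSR pricing takes time $2^{O(\log^\kappa n)}$. Under ETH, neither task of Lemma 3.5 can be done in time $2^{o(\log^\kappa n)}$.*
3. *If $\kappa=\infty$, both tasks of Lemma 3.5 are NP-hard, and exact LMSR pricing is #P-hard.*

*Unconditionally, the price polytope has polynomial extension complexity if and only if $\kappa=1$. The exponent of a union of two definable languages is the larger of their exponents.*

*Proof.* Computability and the statement about unions come from Lemma 3.6. The upper bounds follow from Theorem 3.2, and the statement about the polytope from Corollary 3.1.

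For the lower bounds, fix a residue class that attains $\kappa\ge2$. Given a Max-Cut instance on $p$ vertices, take the least $d$ in the class for which Theorem 3.1 supplies $p$ spins. If $\kappa=\infty$, then $n=p^{O(1)}$, and Lemma 3.5 gives polynomial-time reductions. If $\kappa$ is finite, then $d=O(p^{1/\kappa})$, so the reductions take time $n^{O(1)}=2^{o(p)}$. An algorithm running in time $2^{o(d^\kappa)}$ would then solve Max-Cut in time $2^{o(p)}$. □

**3.5. Betting on Several Matchups.** We now verify the table in the introduction. Write $\gamma0^*$ for $\gamma$ padded with zeros to length $d$. The game with role $\gamma$ is won by the team with role $\gamma0^*$ and lost by the team with role $\gamma10^*$. Call a tuple $r$ *winning* if $F(r)=1$. If $F(\partial_{\{\alpha,\beta\}}r)\ne0$, then one of the four tuples involved is winning. So incomparable adjacent games are ancestors of coordinates of one winning tuple. We combine this observation with Lemma 3.2.

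*"$i$ beats $j$ and later loses to $l$."* The winning tuples are $(\gamma10^*,\gamma10^a10^*,\gamma0^*)$. Suppose some but not all of the coordinates lie below $v$. If just one does, it is $v0^*$. If two do, the third is $\gamma0^*$, where $\gamma$ is the part of $v$ before its last 1. The ancestors of these two teams give a separator, so $w=O(d)$.

*"$i$ wins game $u$, and $j$ is the champion's second-round opponent."* Every edge between incomparable games has an end among the ancestors of $0^{d-2}10$, so $w=O(d)$. This bet does not preserve the network of [4]. It can make two distant first-round games dependent even when the winners of all other games are given.

*"$i$ beats both $j$ and $l$."* In a winning tuple split by $v$, the role of $i$ is $v0^*$ or $\gamma0^*$, where $\gamma$ is again the part of $v$ before its last 1. Each of these two teams beats at most $d$ others, so $\operatorname{sep}(v)=O(d^2)$. Conversely, take games $\alpha=0^a10^b$ and $\beta=0^{a'}10^{b'}$ with $a\ne a'$. The tuple $(0^d,\alpha0^*,\beta0^*)$ is winning, and it stops being so after either flip or both. Hence $\{\alpha,\beta\}$ is active. The games with $a<d/2$ and those with $a'\ge d/2$ form a complete bipartite graph, so $w=\Theta(d^2)$.

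*"$i$ and $j$ are both within $t$ defeats of the champion."* Fix $t\ge1$. Starting from a team, pass to the team that beat it, and repeat until the champion is reached. The number of steps equals the number of ones in the team's role. Every edge between incomparable games has its ends among the $O(d^{t+1})$ games with at most $t$ ones. As in the previous example, any two incomparable games with exactly $t$ ones form an active pair. Splitting these games according to whether the first 1 occurs before position $d/2$ gives $w=\Theta(d^{t+1})$.

*"$i$ wins game $u$ and $j$ wins game $u'$."* Every pair of first-round games is active, so $w\ge n/2$.

## References

1. J. Abernethy, Y. Chen, and J. W. Vaughan, *Efficient market making via convex optimization, and a connection to online learning*, ACM Trans. Econ. Comput. **1** (2013).
2. V. Chandrasekaran, N. Srebro, and P. Harsha, *Complexity of inference in graphical models*, UAI, 2008.
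3. Y. Chen, L. Fortnow, N. Lambert, D. M. Pennock, and J. Wortman, *Complexity of combinatorial market makers*, EC, 2008.
4. Y. Chen, S. Goel, and D. M. Pennock, *Pricing combinatorial markets for tournaments*, STOC, 2008. Section numbers refer to the version of November 18, 2007.
5. R. Curticapean and D. Marx, *Complexity of counting subgraphs: Only the boundedness of the vertex-cover number counts*, FOCS, 2014.
6. A. Dawar, B. Pago, and T. Seppelt, *Symmetric algebraic circuits and homomorphism polynomials*, ITCS, 2026.
7. M. Dudík, S. Lahaie, and D. M. Pennock, *A tractable combinatorial market maker using constraint generation*, EC, 2012.
8. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM **62** (2015).
9. P. Flajolet and R. Sedgewick, *Analytic combinatorics*, Cambridge University Press, 2009.
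10. F. Gurski and E. Wanke, *The tree-width of clique-width bounded graphs without $K_{n,n}$*, WG, 2000.
11. R. Hanson, *Logarithmic market scoring rules for modular combinatorial information aggregation*, J. Prediction Markets **1** (2007).
12. P. S. Hossain, X. Wang, and F.-Y. Yu, *Designing automated market makers for combinatorial securities: A geometric viewpoint*, arXiv:2411.08972.
13. R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci. **63** (2001).
14. M. Jerrum and A. Sinclair, *Polynomial-time approximation algorithms for the Ising model*, SIAM J. Comput. **22** (1993).
15. C. Kroer, M. Dudík, S. Lahaie, and S. Balakrishnan, *Arbitrage-free combinatorial market making via integer programming*, EC, 2016.
16. D. Marx, *Can you beat treewidth?*, Theory of Computing **6** (2010).
17. N. Moshrefi, R. Rana, and P. Viswanath, *LOPMM: A low-order parlay market maker*, arXiv:2607.18299.
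18. D. M. Pennock and L. Xia, *Price updating in combinatorial prediction markets with Bayesian networks*, UAI, 2011.
19. N. Robertson and P. D. Seymour, *Graph minors XIII: The disjoint paths problem*, J. Combin. Theory Ser. B **63** (1995).
20. P. D. Seymour and R. Thomas, *Graph searching and a min-max theorem for tree-width*, J. Combin. Theory Ser. B **58** (1993).
21. J. W. Thatcher and J. B. Wright, *Generalized finite automata theory with an application to a decision problem of second-order logic*, Math. Systems Theory **2** (1968).
22. M. J. Wainwright and M. I. Jordan, *Graphical models, exponential families, and variational inference*, Found. Trends Mach. Learn. **1** (2008).
23. L. Xia and D. M. Pennock, *An efficient Monte-Carlo algorithm for pricing combinatorial prediction markets for tournaments*, IJCAI, 2011.

## Appendix A. Languages with Many States

The bet "$i$ wins more games than $j$", considered in [15], is not finite-state. A weaker form of Theorem 3.1 applies to it, and to every language.

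**Lemma A.1.** *If every cut matrix at depth $d$ has at most $m$ distinct rows and $w>3d$, then the language hosts $\Omega\bigl((w-3d)/(m^2d)\bigr)$ spins.*

*Proof.* At a node $v$ there are $O(m^2)$ triples $(F,J,\varphi)$ in which $\varphi$ is a difference of two rows. For each triple, define two sets:

- $P$ consists of the $\alpha\in I_v$ with $\varphi=F(\partial_{\{\alpha\}}a_\alpha,\cdot)$ for some $a_\alpha$;
- $Q$ consists of the $\beta\in O_v$ with $\varphi(\partial_{\{\beta\}}b_\beta)\ne0$ for some $b_\beta$.

The products $P\times Q$ cover the active pairs across the cut. By Lemma 3.2, for some $v$ and some triple both $\operatorname{cl}(P)$ and $\operatorname{cl}(Q)$ have size $\Omega((w-3d)/m^2)$. Each game has at most $d$ ancestors, so $P$ and $Q$ contain antichains of size $\Omega((w-3d)/(m^2d))$.

In the first antichain, draw an arc from $\alpha$ to each other member that has a coordinate of $a_\alpha$ below it. Out-degrees are at most $k$, so greedy coloring finds an arc-free subset containing at least a $1/(2k+1)$ fraction of the members. Do the same in the second antichain, and pin all games outside the two subsets. On this face, the portfolio $\partial_{\{\alpha,\beta\}}(a_\alpha,b_\beta)$ pays $\varphi(\partial_{\{\beta\}}b_\beta)\,(-1)^{\omega_\alpha}(-1)^{\omega_\beta}$. The signs $(-1)^{\omega_\alpha}$ and $(-1)^{\omega_\beta}$ are the required spins. □

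For "$i$ wins more games than $j$" we have $m=O(d)$. Any two first-round games whose words end in 1 form an active pair, so $w\ge n/4$. By Lemma 3.5, this bet is NP-hard for every admissible market maker.

## Appendix B. Proofs

**Proof of Lemma 3.5**

*Proof.* Let $E$ be the edge set of the instance. Take a portfolio that pays

$$(|E|+1)\sum_i x_iy_i-\sum_{ij\in E}x_iy_j$$

on $\Omega^*$, and scale it to have integer share counts. The event $\omega_u=0$ is a sum of basic bets. For each pinned game, add $N$ shares of this event, where $N$ exceeds twice the sum of the absolute share counts so far. The resulting payoff $f$ is integer-valued and polynomially bounded. Its maximizers are exactly the outcomes in $\Omega^*$ for which $x=y$ and $x$ describes a maximum cut. So $\max f$ determines the size of a maximum cut. The number of maximizers is $|\Omega^*|4^{-p}$ times the number of optimal $x$.

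For task (1), multiply the portfolio by $2M+3$. By (2.1), its cost, known to within 1, determines the integer $\max f$.

For task (2), consider the distribution $P\propto e^{2nf}$. An outcome that is not a maximizer has probability at most $e^{-2n}$. Decide the games in order of play, so that the two teams in the next game are always known. Adding polynomially many shares of the results already chosen gives a market distribution within total variation $1/100$ of $P$ conditioned on those results. Query the price of one team winning the next game. Choose that team if the answer is at least $1/2$, and its opponent otherwise. Each choice has conditional probability at least $1/2-1/3-1/100>1/7$. The final outcome has probability more than $7^{-n}>e^{-2n}$, so it is a maximizer.

For counting, exact pricing yields $Z=\sum_\omega2^{nf(\omega)}$. Prices alone suffice, since buying $s\log2$ shares of a bet with price $\mu$ multiplies the normalizing constant by $1+(2^s-1)\mu$. As $|\Omega|=2^{n-1}$, the value $Z$ determines $\max f$, and $\lfloor Z/2^{n\max f}\rfloor$ is the number of maximizers.

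Finally, pass to the face of the price polytope on which every pinned result has price 1. Within it, pass to the face on which $\sum_ix_iy_i$ has expectation $p$. The expectations of the $x_iy_j$ map this face linearly onto the cut polytope, in its $\pm1$ form. Neither taking a face nor taking a linear image increases extension complexity. □

**Proof of Lemma 3.6**

*Proof.* A formula for $F(\sigma_\alpha r)$ is obtained from one for $F(r)$ by exchanging the two child relations at $\alpha$. So the active pairs are MSO-definable. Two incomparable games are adjacent exactly when they have descendants that form an active pair. Hence a deterministic bottom-up automaton recognizes, on complete trees with a first and a second mark, that the marks are on incomparable adjacent games [21].

*Reduction to complete bipartite subgraphs.* For a node $v$ and a state $s$, let $P(v,s)$ be the set of games in $I_v$ at which the first mark produces state $s$ at $v$. These games all have the same set $Q(v,s)$ of neighbors in $O_v$. Put

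$$K(d)=\max_{v,s}\min\bigl(|P(v,s)|,|Q(v,s)|\bigr),$$

where the maximum is over nonempty $P(v,s)$. Then $\Gamma$ contains a complete bipartite graph with sides of size $K$, so $w>K$. Taking the smaller side for each $s$ gives $\operatorname{sep}(v)=O(d+K)$. By Lemma 3.2,

$$w=\Theta(d+K)=\Theta\bigl(\max_v\operatorname{sep}(v)\bigr).$$

The role graph of a union of languages is the union of their role graphs, and the union of their separators at $v$ is a separator for it. This proves the last claim of the lemma.

*Degrees.* Let $a_s(\ell)$ count the games of a complete tree of height $\ell$ at which the first mark alone produces state $s$ at the root. Define $b_s(\ell)$ in the same way for the second mark. The state of an unmarked tree is eventually periodic in its height. So, after padding each game to length $\ell$ with a third letter, each of these sequences counts the words of length $\ell$ in a regular language.

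We use the standard description of such counts [9, Section V.3]. There are computable $e$ and $\ell_0$ such that, on each residue class modulo $e$ and for $\ell\ge\ell_0$, each sequence is zero, or $\Theta(\ell^j)$ for an integer $j\ge0$, or $2^{\Theta(\ell)}$. Its *degree* on the class is $-\infty$, $j$ or $\infty$ respectively, and can be computed from its rational generating function. Enlarge $e$ and $\ell_0$ so that the unmarked state also depends only on $\ell\bmod e$ for $\ell\ge\ell_0$.

Let $v$ have height $\ell$, and let $v=v_\ell,v_{\ell+1},\dots,v_d$ be its path to the final. Given $s$, say that a state $t$ is *good at $i$* if the automaton accepts when $v$ has state $s$, the sibling of $v_i$ has state $t$, and there are no marks elsewhere. Then

$$|P(v,s)|=a_s(\ell),\qquad |Q(v,s)|=\sum_{i=\ell}^{d-1}\ \sum_{t\text{ good at }i}b_t(i). \tag{B.1}$$

The degree of a state $t$ that is good at $i$ means the degree of $b_t$ on the class of $i$.

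*Witnesses.* Let $N_0=eN2^N$, where $N$ is the number of states. Fix a residue class for $d$ and an integer $j\ge2$. A *$j$-witness* is a triple $(d,v,s)$ such that $d$ is in the class, $\ell\ge\ell_0$, the sequence $a_s$ has degree at least $j$ on the class of $\ell$, and one of the following holds:

- (a) some height has a good state of degree at least $j$;
- (b) more than $N_0$ heights have a good state of degree at least $j-1$.

If there is no $j$-witness, then $K=O(d^{j-1})$ on the class. Indeed, for each $v$ and $s$, either $a_s(\ell)=O(d^{j-1})$, or at most $N_0$ heights contribute $O(d^{j-1})$ to (B.1) and each other height contributes $O(d^{j-2})$.

If there is a $j$-witness, we claim that $K(d')=\Omega(d'^j)$ for all large $d'$ in the class. In case (a), keep the word $v$ and increase the depth to $d'$. All heights on the path increase by the same multiple of $e$, so good states remain good. Both quantities in (B.1) are then $\Omega(d'^j)$.

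In case (b), attach three items to each height $i$:

- the residue $i\bmod e$;
- the state reached at $v_i$ from $s$ when there is no second mark;
- the set of states at $v_i$ that lead to acceptance when there are no marks outside its subtree.

Two of the heights in (b), say $i<i'$, carry the same three items. We may therefore repeat the segment of the path from $v_i$ to $v_{i'}$ any number of times. Every copy has the same residues, the same state at its bottom and the same accepting set at its top. So the first step of every copy has a good state of degree at least $j-1$. Insert $\lfloor d'/(3(i'-i))\rfloor$ copies, and give $v$ the remaining height. This height is congruent to $\ell$ modulo $e$, and is at least $d'/2$ for large $d'$. Again both quantities in (B.1) are $\Omega(d'^j)$, which proves the claim.

Let $\kappa$ be the supremum of the $j$ that have a witness, and set $\kappa=1$ if none does. If $\kappa$ is finite, the two bounds give $w=\Theta(d^\kappa)$. Now suppose there is a $j$-witness with $j-1$ larger than every finite degree. Then $a_s$ and some good state both have infinite degree, so $\kappa=\infty$, and the argument for (a) gives $w=2^{\Omega(d)}$. Only finitely many $j$ therefore need to be tested.

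For fixed $j$ and $s$, encode a candidate witness as the word $v$ padded to length $d$. A finite automaton can guess the three items at each height, check that consecutive guesses are consistent, and count good heights up to $N_0+1$. The witnesses thus form a regular language that we can construct, and its emptiness is decidable. □
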